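# On the Complexity of Learning Guarded Rules under Entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of learning one guarded rule from ground clauses when the rule must logically entail the positive examples, rather than θ-subsume them, and must entail no negative example. Under subsumption the problem is in NP for any constant number of guards, and it is tractable for straight clauses. Under entailment we show that it is $\Sigma_2^P$-complete for one guard and NEXPTIME-complete for two or more. For straight clauses it is NP-complete and PSPACE-complete, respectively. Along the way we prove that evaluating a single guarded Datalog rule is coNP-complete, whereas evaluating an arbitrary single rule is known to be EXPTIME-complete.

## 1 Introduction

In the consistency problem of inductive logic programming (ILP), one looks for a hypothesis that proves every positive example and no negative example. Draghici, Gottlob and Lanzinger [3] studied this problem for *guarded* hypotheses, in which one literal contains all variables. They showed that it is NP-complete, one level below the problem for Horn clauses. They also gave a polynomial-time algorithm for *straight* positive examples, in which no relation symbol occurs twice with the same sign. Both upper bounds extend to $k$ guards for constant $k$.

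Recursion is a central motivation for these classes. Straight clauses may be recursive, and the second guard is introduced in [3] to express transitive closure. However, the notion of proof used there is θ-subsumption, which allows a rule to be applied only once. A Datalog engine will apply the learned rule repeatedly.

**Example 1.** Consider the following examples about a round table.
$$\begin{array}{ll}
E_1^+: & \mathsf{Seated}(b,c,a)\leftarrow \mathsf{Seated}(a,b,c)\\
E_2^+: & \mathsf{Seated}(c,a,b)\leftarrow \mathsf{Seated}(a,b,c)\\
E_1^-: & \mathsf{Seated}(b,a,c)\leftarrow \mathsf{Seated}(a,b,c)
\end{array}$$
No guarded rule subsumes both positive examples, since its guard would force the same substitution in both. Yet the rule $\mathsf{Seated}(y,z,x)\leftarrow\mathsf{Seated}(x,y,z)$ entails both of them and does not entail $E_1^-$.

We therefore ask how much guardedness and straightness help once the hypothesis is allowed to recurse. Since arities are unbounded, a guarded rule can have exponentially many atoms and exponentially long derivations. The obvious upper bound is thus NEXPTIME. We show that this bound is tight for two guards, while one guard keeps the problem in the polynomial hierarchy.

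**Related Work.** The closest work is [3]. For Horn hypotheses of bounded size, consistency under subsumption is $\Sigma_2^P$-complete [6]. The gap between subsumption and entailment is a classical topic [4], and generalisation under entailment is studied in [9, 12]. Cohen [2] learns single recursive determinate clauses of bounded arity and depth. Hosemann et al. [8] determine the complexity of fitting guarded existential rules to structures. There, a rule is checked for truth in each example and is never iterated.

Gottlob and Papadimitriou [7] proved that evaluating a single Datalog rule is EXPTIME-complete, and PSPACE-complete for linear rules. Evaluation is polynomial if the guard relation is never derived [5]. We know of no earlier classification for a single rule that may derive its own guard.

**Our Contributions.** The table summarises the results. In its second row, both the positive examples and the hypothesis are straight.

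| | subsumption [3] | entailment, $k=1$ | entailment, fixed $k\ge2$ |
|---|---|---|---|
| general | in NP | $\Sigma_2^P$-complete | NEXPTIME-complete |
| straight | in P | NP-complete | PSPACE-complete |

1. We show that entailment by one guarded rule is coNP-complete, and that solutions of polynomial size suffice. Learning such a rule is $\Sigma_2^P$-complete, so recursion costs exactly the level that guardedness had saved.
2. With two guards, smallest solutions can have exponential size, and the problem is provably outside NP.
3. The tractable fragment becomes NP-hard, even with two positive examples and two literals per example.
4. For bounded arity, the upper bounds of [3] survive.

Our upper bounds concern rules. All four lower bounds also hold when the hypothesis may be any $k$-guarded clause, as in [3].

**Structure.** Section 2 fixes notation. Sections 3 and 4 treat one guard and several guards. Section 5 treats straight examples, and Section 6 lists open problems. Some technical proofs are in the appendix.

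## 2 Preliminaries

Clauses are function-free and are viewed as sets of literals. Hypotheses contain no constants, and examples are ground. We write $\mathrm{body}(C)$ and $\mathrm{head}(C)$ for the sets of atoms that occur negatively and positively in $C$.

A clause is *$k$-guarded* if at most $k$ of its literals together contain all its variables. A *rule* is a clause with exactly one positive literal. In a *$k$-guarded rule* the guards must be body atoms. *Guarded* means 1-guarded. A clause is *straight* if no relation symbol occurs in it twice with the same sign.

For a ground clause $C$, we write $H\models C$ if the universal closure of $H$ entails $C$. This fails exactly if there is a *countermodel*: a Herbrand model of $H$ that contains $\mathrm{body}(C)$ and is disjoint from $\mathrm{head}(C)$. If $H$ is a rule, it suffices to test the least model of $H$ containing $\mathrm{body}(C)$.

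An *instance* consists of finite sets $E^+$ and $E^-$ of examples. A *solution* is a hypothesis that entails every member of $E^+$ and no member of $E^-$. For fixed $k$ we consider two problems.

- $\mathcal R_k$: is some $k$-guarded rule a solution?
- $\mathcal R_k^*$: given straight positive examples, is some straight $k$-guarded rule a solution?

Under subsumption, straightness of the hypothesis in the second problem is no loss of generality [3]. We use it only for the upper bounds.

We assume that $E^+\neq\emptyset$ and that no example is a tautology, as the other cases are trivial to remove. The following is a weak form of a lemma of Gottlob [4].

**Lemma 2.** *If $H$ entails an example $C$, then every relation symbol that occurs in $H$ with some sign occurs in $C$ with that sign.*

*Proof.* If $Q$ occurs negatively in $H$ but not in $C$, then $\mathrm{body}(C)$ is a countermodel. If $Q$ occurs positively in $H$ but not in $C$, we obtain a countermodel by adding all $Q$-atoms to $\mathrm{body}(C)$. ∎

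In particular, a $k$-guarded solution has at most $kr$ variables, where $r$ is the largest arity in the examples.

## 3 $\Sigma_2^P$-Completeness for One Guard

We begin by describing the least model of a guarded rule. Both the reduction and the upper bound rely on this description.

Let $H$ be a rule whose guard has the $r$-ary relation $P$. At most one substitution sends the guard to a given fact $P(t)$. The tuple $t$ is *blocked in* a set of facts $I$ if there is no such substitution, or if it sends another body atom outside $I$.

Suppose that the head also has relation $P$. Choose a map $\pi$ on positions such that the $i$-th argument of the head is the $\pi(i)$-th argument of the guard. Applied to $P(t)$, the rule can only derive $P(t\pi)$, where $t\pi=(t_{\pi(1)},\dots,t_{\pi(r)})$.

Let $D$ be a finite set of facts, and let $\lambda(a)\in\mathbb N\cup\{\infty\}$ for each $P(a)\in D$. Put
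$$D_\lambda=D\cup\{P(a\pi^i)\mid P(a)\in D,\ 0\le i\le\lambda(a)\}.$$
We call $\lambda$ *closed* if $a\pi^{\lambda(a)}$ is blocked in $D_\lambda$ whenever $\lambda(a)$ is finite.

**Lemma 3.** *If $\lambda$ is closed, then $D_\lambda$ is a model of $H$. Moreover, let $I$ be the least model of $H$ containing $D$, and let $\lambda(a)$ be the least $i$ such that $a\pi^i$ is blocked in $I$, or $\infty$ if there is none. Then $\lambda$ is closed, its finite values are below $r^r$, and $I=D_\lambda$.*

*Proof.* Let $\lambda$ be closed. Every $P$-tuple of $D_\lambda$ has the form $a\pi^i$ with $i\le\lambda(a)$. If $i<\lambda(a)$, its successor is present. Otherwise it is blocked. So $D_\lambda$ is a model.

For the second part, induction on $i$ gives $D_\lambda\subseteq I$. Tuples blocked in $I$ are therefore blocked in $D_\lambda$. Hence $\lambda$ is closed, and $I=D_\lambda$ by minimality. Finally, the sequence $a,a\pi,\dots$ has at most $r^r$ distinct members, all of which appear before the first repetition. ∎

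The least model thus consists of one *run* from each $P$-fact of $D$.

### 3.1 Fixing the Shape of a Hypothesis

We next show that polynomially many examples can fix a hypothesis up to a free choice among exponentially many optional atoms.

**Definition 4 (Template).** A *$k$-template* consists of a $k$-guarded rule $R$ and atoms $A_w$ over its variables, for $w\in\{0,1\}^n$ with $n\ge1$, such that the following hold.

1. $R$ has exactly $kr$ variables, where $r$ is the largest arity in $R$ and the $A_w$.
2. There are lists of variables $\bar v_{j,0},\bar v_{j,1}$ of equal length for $1\le j\le n$, and no variable is listed twice. The atom $A_w$ arises from one fixed pattern by filling its $j$-th group of argument places with $\bar v_{j,w_j}$.
3. The atoms of $R$, including the head, and the atom $A_{0\dots0}$ stay pairwise distinct when each $\bar v_{j,0}$ is identified entrywise with $\bar v_{j,1}$.

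For $W\subseteq\{0,1\}^n$, let $R_W$ be $R$ with the atoms $A_w$, $w\in W$, added to its body.

A template is given by $R$, the pattern and the lists. The next lemma is proved in Appendix A.

**Lemma 5.** *From a $k$-template and examples $C^+,C^-$ one can compute in polynomial time an instance with the following property. Up to renaming of variables, the $k$-guarded clauses that solve it are exactly the rules $R_W$ with $R_W\models C^+$ and $R_W\not\models C^-$, each extended by one fixed set of unary body atoms.*

### 3.2 Reduction from Generalised Subset Sum

In *generalised subset sum* we are given natural numbers $\alpha_1,\dots,\alpha_{2n},\beta$ in binary. For $b\in\{0,1\}^{2n}$ write $s(b)=\sum_j\alpha_jb_j$. The question is whether there is $y\in\{0,1\}^n$ such that $s(y,z)\ne\beta$ for all $z\in\{0,1\}^n$. This problem is $\Sigma_2^P$-complete [1].

Long runs are easy to produce with cycles of prime length, a device that goes back at least to [14]. The difficulty is to stop a run at a chosen, exponentially distant point, because a rule can only copy entries. We use a hierarchy of runs in which each level misses a single tuple, and this tuple blocks the next level at exactly one point.

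**Theorem 6.** *$\mathcal R_1$ is $\Sigma_2^P$-hard. This remains true if all guarded clauses are admitted as hypotheses.*

*Proof.* We construct a 1-template over one relation $P$, and two examples over the constants $0,1$.

*Numbers.* Let $K=1+\beta+\sum_j\alpha_j$. Take the first $m=2n\lceil\log_2(4nK)\rceil$ odd primes $p_1,\dots,p_m$, which have polynomial magnitude. Divide them into $2n$ groups of equal size. The product $Q_j$ of group $j$ is at least $4nK$. Put
$$M_i=p_1\cdots p_i,\qquad M=M_m,\qquad \gamma_j=\lceil\alpha_jQ_j/K\rceil\cdot M/Q_j .$$
Then $0\le\gamma_j-\alpha_jM/K<M/(4nK)$, and so
$$\textstyle\sum_j\gamma_jb_j\in\big[\,s(b)M/K,\ (s(b)+\tfrac12)M/K\,\big).$$
The intervals for the sums $0,\dots,K-1$ are disjoint subsets of $[0,M)$. Let $\gamma_0,\dots,\gamma_0+L-1$ be the integers in the interval for $\beta$, and note that $1\le L<M$. Define $J(b)=m-\gamma_0+\sum_{j=1}^{2n}\gamma_jb_j$. It has two properties.

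- **(J1)** $s(b)=\beta$ if and only if $J(b)$ is congruent modulo $M$ to one of $m,\dots,m+L-1$.
- **(J2)** For a prime $p$ of group $j$, the residue $J(b)\bmod p$ depends only on $b_j$.

*Positions.* We identify each position of $P$ with a variable. The guard is $P(\bar x)$, where $\bar x$ lists these variables, and the head is $P(\bar x\pi)$ for a permutation $\pi$.

A *pin* is a position fixed by $\pi$. A *wheel* of length $p$ consists of positions indexed by $\mathbb Z_p$, on which $\pi(i)=i+1$. A wheel *shows* $u$ if its position $-u$ holds 1 and its other positions hold 0. Applying $\pi$ makes it show $u+1$.

The positions are divided into two parts.

- The *lower part* has a wheel number $i$ of length $p_i$ for each $1\le i\le m$, and pins $g_1,\dots,g_m,f_1,f_2,o$. We also write $g_{m+1}$ for $o$.
- The *upper part* has a pin $e$. For each $1\le j\le n$ it has two wheels of length $p_j$, and two lists of pins $\bar v_{j,0},\bar v_{j,1}$. Each list has one pin for every position in the lower wheels of group $j$.

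*Tuples.* For $0\le i\le m$ and $f\in\{00,01,10,11\}$, define the tuple $T(i,f,u)$ of *level* $i$ as follows. The lower wheels $1,\dots,i$ show $u$, the pins $g_1,\dots,g_i$ hold 1, and $f_1f_2$ hold $f$. Every other position holds 0. Here $u$ matters modulo $M_i$, and $T(0,00,0)$ is the zero tuple.

The tuple $S(u)$ has 0 in the lower part and 1 at $e$. The first upper wheel of length $p_j$ shows $u$, and the second holds its bitwise complement. The list $\bar v_{j,b}$ holds the content that the lower wheels of group $j$ have when they show $J(y,z)$ with $y_j=b$. This is well defined by (J2). Here $u$ matters modulo $M_n$.

Applying $\pi$ to either kind of tuple increases $u$ by one. Define $z(u)\in\{0,1\}^n$ by $z_j(u)=1$ if and only if $p_j$ divides $u$. In $S(u)$, position 0 of the two upper wheels of length $p_j$ holds $z_j(u)$ and $1-z_j(u)$, respectively.

*The template.* The body of $R$ consists of the guard and $P$-atoms $B_1,\dots,B_m$. The atom $B_l$ agrees with the guard on the lower wheels $1,\dots,l-1$ and on $g_1,\dots,g_{l-1}$. At $f_1$ it has the variable of position $-(l-1)$ of lower wheel $l$. At $f_2$ it has $g_{l+1}$, and everywhere else it has $o$.

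When the guard is matched to $T(i,f,u)$, the argument of $B_l$ becomes
$$\begin{cases}T(i,00,u)&\text{if } l>i,\\ T(i-1,\delta0,u)&\text{if } l=i,\\ T(l-1,\delta1,u)&\text{if } l<i,\end{cases}\tag{1}$$
where the bit $\delta$ is 1 if and only if $u\equiv l-1\pmod{p_l}$. When the guard is matched to $S(u)$, the argument of $B_l$ becomes the zero tuple.

The $P$-atom $A_w$ has $\bar v_{j,w_j}$ in the lower wheels of group $j$, for $j\le n$. At a position in a lower wheel of group $n+j$, the entry of $T(m,10,J(y,z))$ is one of the functions $0,1,z_j,1-z_j$, by (J2). There $A_w$ has, respectively, $o$, $e$, or position 0 of the first or second upper wheel of length $p_j$. It has $e$ at $g_1,\dots,g_m,f_1$, and $o$ everywhere else.

When the guard is matched to $S(u)$, the argument of $A_w$ becomes
$$T(m,10,J(w,z(u))).\tag{2}$$
When the guard is matched to a $T$-tuple, it becomes the zero tuple.

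The guard, the $B_l$ and $A_w$ have different unlisted variables at $f_1$. The head agrees with the guard at $f_1$ but differs from it on the wheels. So we have a 1-template.

*The facts.* The *holes* are the tuples $T(i,10,i)$ for $i<m$ and the tuples $T(m,10,u)$ for $m\le u<m+L$. Let $D$ contain the $P$-facts for

- $T(i,f,i)$, for $0\le i\le m$ and $f\neq10$,
- $T(i,10,i+1)$, for $0<i<m$,
- $T(m,10,m+L)$ and $S(0)$.

We claim that, for every $W$, the least model of $R_W$ over $D$ contains exactly those $T$-tuples that are not holes. A run never changes $i$ or $f$, so we can use Lemma 3 and induction on the level. Tuples of level 0 are fixed by $\pi$, and the claim holds for them by the choice of $D$.

Let $i\ge1$, and suppose that $T(i,f,u)$ is in the least model. The atoms $A_w$ are satisfied. By (1) and induction, so are the $B_l$ with $l<i$. The atom $B_i$ fails exactly if it becomes the hole $T(i-1,10,i-1)$. This happens exactly if $u\equiv i-1$ modulo both $p_i$ and $M_{i-1}$, that is, modulo $M_i$.

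If $f=00$, the $B_l$ with $l>i$ become the guard fact itself. The run from $T(i,00,i)$ therefore stops only at $u\equiv i-1$, after visiting every residue. It follows that the $B_l$ with $l>i$ are satisfied for the other values of $f$ too. So every run of level $i$ stops precisely at $u\equiv i-1$. For $f\ne10$ it visits every residue, and for $f=10$ it omits exactly the holes. This proves the claim.

*The examples.* Let
$$C^+:\ P(S(M_n-1))\leftarrow D,\qquad C^-:\ P(S(1))\leftarrow D\setminus\{P(T(m,10,m+L))\}.$$
No tuple $T(m,10,u)$ is derivable from the body of $C^-$. By (2), the run from $S(0)$ is blocked there immediately unless $W$ is empty. Hence $R_W\not\models C^-$ if and only if $W\neq\emptyset$.

The rule $R_W$ entails $C^+$ if and only if none of $S(0),\dots,S(M_n-2)$ is blocked. Every $z\in\{0,1\}^n$ equals $z(u)$ for some $u$ in this range: choose $u\equiv1-z_j\pmod{p_j}$ for all $j\le n$, which excludes $u\equiv-1$. By (2), the claim and (J1), we have $R_W\models C^+$ if and only if $s(w,z)\ne\beta$ for all $w\in W$ and all $z$.

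A suitable $W$ thus exists exactly for the positive instances of generalised subset sum. Lemma 5 completes the reduction. ∎

### 3.3 $\Sigma_2^P$ Membership

Lemma 3 describes an exponentially large model by a short list of numbers. To use this list as a certificate we need to test membership in a run. For permutations this is the cyclic orbit problem [10]. Appendix A contains the short argument for arbitrary maps.

**Lemma 7.** *Given $\pi$ and tuples $a,b$, one can compute in polynomial time the least $i$ with $a\pi^i=b$, or determine that there is none.*

**Theorem 8.** *Deciding whether a guarded rule entails a ground clause is coNP-complete. It is coNP-hard even with one relation symbol and two constants.*

*Proof.* Let $C$ be the clause and $D=\mathrm{body}(C)$. If the guard and the head have different relations, at most $|D|$ instances of the rule can ever fire. The least model is then computable in polynomial time.

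Otherwise, guess $\lambda$ with its finite values below $r^r$, written in binary. Check that $\lambda$ is closed and that $D_\lambda$ is disjoint from $\mathrm{head}(C)$. This takes polynomially many membership tests in $D_\lambda$, each polynomial by Lemma 7. By Lemma 3, some guess succeeds exactly if $C$ is not entailed.

For hardness, take $\alpha_1=\dots=\alpha_n=0$ and $W=\{0^n\}$ in the proof of Theorem 6. Then $R_W\models C^+$ exactly if no subfamily of $\alpha_{n+1},\dots,\alpha_{2n}$ sums to $\beta$. ∎

We can now extend the small-hypothesis argument of [3]. One body atom suffices to stop a run, however long the run is.

**Lemma 9.** *If an instance of $\mathcal R_1$ has a solution, it has one with at most $2+\sum_{C\in E^-}|C|$ literals.*

*Proof.* Let $H$ be a solution. For $C\in E^-$, let $I_C$ be the least model of $H$ over $\mathrm{body}(C)$. We select at most $|C|$ tuples that are blocked in $I_C$. If the guard and the head have the same relation, we select the tuples $a\pi^{\lambda(a)}$ of Lemma 3 with $\lambda(a)$ finite. Otherwise we select all blocked tuples of the guard relation in $\mathrm{body}(C)$.

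For each selected tuple that matches the guard, keep one body atom that the match sends outside $I_C$. Let $H'$ consist of the head, the guard and the atoms kept for all $C$. The selected tuples remain blocked for $H'$, so each $I_C$ is a model of $H'$. Thus $H'$ entails no negative example. Since $H'\subseteq H$, it entails all positive examples. ∎

By Lemmas 2 and 9, we can guess a solution of polynomial size. By Theorem 8, we can verify it with an NP oracle. Together with Theorem 6, this gives the following.

**Theorem 10.** *$\mathcal R_1$ is $\Sigma_2^P$-complete.*

## 4 NEXPTIME-Completeness for Several Guards

With a second guard, a fact can have many successors and Lemma 3 no longer applies. We show that a rule can then test which optional atoms it contains. Its body can therefore store an exponentially long witness.

We reduce from *succinct 3-colourability*. Here a Boolean circuit defines the edges of a graph on $\{0,1\}^d$, and the question is whether this graph is 3-colourable. The problem is NEXPTIME-complete [13].

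**Theorem 11.** *For every $k\ge2$, $\mathcal R_k$ is NEXPTIME-complete. Hardness remains true if all $k$-guarded clauses are admitted as hypotheses.*

*Proof.* A solution has at most $kr$ variables. It therefore has at most exponentially many atoms, and exponentially many ground instances over each example. We can guess it and compute its least models in exponential time.

For hardness we define a small proof system and, in the spirit of [7], simulate it by one rule.

*The proof system.* Let $n=d+2$ and $\ell=n+2$. We read $w\in\{0,1\}^n$ as a pair $(u,c)$ of a vertex $u\in\{0,\dots,2^d-1\}$ and a colour $c\in\{0,1,2,3\}$. *Statements* are the following strings of $\ell$ bits:
$$\mathsf{test}(z)=00z,\quad\mathsf{col}(w)=01w,\quad\mathsf{upto}(u)=10u00,\quad\mathsf{bad}=110^n .$$
A *step* consists of a conclusion $h$, premises $g,g'$, and bits $v_{j,b}$ for $1\le j\le n$ and $b\in\{0,1\}$. The following steps are *legal*. Premises that are not mentioned equal $0^\ell$, and bits that are not mentioned equal 0.

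- (a) $h=\mathsf{test}(z)$ with $z\neq1^n$.
- (b) $h=\mathsf{col}(w)$, and $v_{j,w_j}=1$ for all $j$.
- (c) $h=\mathsf{upto}(u)$ and $g=\mathsf{col}(u,c)$ with $c\le2$. If $u>0$, then also $g'=\mathsf{upto}(u-1)$.
- (d) $h=\mathsf{bad}$, $g=\mathsf{col}(u,c)$ and $g'=\mathsf{col}(u',c)$, where $uu'$ is an edge.

We can construct in polynomial time a NAND circuit that decides legality. Let $\Gamma$ contain an atom $\mathsf{Nand}$ for each gate, with a fresh variable for its value, and an atom $\mathsf{One}$ for the output. The input variables are $\bar h,\bar g,\bar g'$ and the $v_{j,b}$.

*The template.* Let $\bar y$ list the variables of $\Gamma$ and three more variables $e,f,o$. Let $m=|\bar y|$, and let $P$ have arity $m+1$. With fresh variables $x_0,\dots,x_m,y_0$, the rule $R$ is
$$\begin{aligned}P(e,x_2,\dots,x_m,f)\leftarrow{}&P(x_0,x_1,\dots,x_m),\ P(y_0,\bar y),\\
&P(e,\bar g,o,\dots,o),\ P(e,\bar g',o,\dots,o),\ \mathsf{Zero}(o),\ \Gamma,\\
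&\mathsf{Eq}(e,x_2,h_1),\dots,\mathsf{Eq}(e,x_{\ell+1},h_\ell).\end{aligned}$$
If $k>2$, we add $k-2$ further $P$-atoms with fresh, distinct variables. The optional atoms are
$$A_w=P(e,o,o,v_{1,w_1},\dots,v_{n,w_n},o,\dots,o).$$
This is a $k$-template whose lists are the single variables $v_{j,b}$.

*The facts.* Let $D$ contain the tables of $\mathsf{Nand}$, $\mathsf{One}$ and $\mathsf{Zero}$ over $\{0,1\}$, and all facts $\mathsf{Eq}(e,a,b)$ with $e=0$ or $a=b$. Add $P(0,0^m)$ and $P(1,0^m)$. Finally, add two *seed* facts $P(0,\bar y)$, one for each value of $f$. In these, $e=o=0$, and the variables of $\Gamma$ describe the all-zero step, which is legal by (a).

If the second guard is matched to a seed, all atoms of $R_W$ other than the guards are sent into $D$. The rule then derives $P(0,a_2,\dots,a_m,f)$ from $P(0,a_1,\dots,a_m)$, for either value of $f$. So the least model contains $P(0,\bar a)$ for every $\bar a\in\{0,1\}^m$. Consequently, the guards allow all Boolean values for $x_1,\dots,x_m$ and $\bar y$.

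Say that a statement $h$ *holds* if $P(1,h,0,\dots,0)$ is in the least model. Apart from $P(1,0^m)$, such a fact can only arise from a firing with $e=1$. This requires a legal step with conclusion $h$ such that
$$g,\ g'\text{ and all }\mathsf{test}(v_{1,w'_1}\dots v_{n,w'_n})\text{ with }w'\in W\text{ hold.}$$
Conversely, every such step makes $h$ hold: take $(x_2,\dots,x_m,f)=(h,0,\dots,0)$.

It follows that $\mathsf{test}(z)$ holds exactly if $z\ne1^n$. In step (b) for $w$, the string $v_{1,w'_1}\dots v_{n,w'_n}$ equals $1^n$ exactly if $w'=w$. Therefore
$$\mathsf{col}(w)\text{ holds}\iff w\notin W.$$
Call the colour $c$ *available* at $u$ if $(u,c)\notin W$. By (c), $\mathsf{upto}(2^d-1)$ holds exactly if every vertex has an available colour $c\le2$. By (d), $\mathsf{bad}$ holds exactly if some colour is available at both ends of an edge.

Let $C^+$ and $C^-$ have body $D$, and let their heads be the facts for $\mathsf{upto}(2^d-1)$ and $\mathsf{bad}$, respectively. Some $R_W$ entails $C^+$ but not $C^-$ if and only if the graph is 3-colourable. Now apply Lemma 5. ∎

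If the graph is a perfect matching, the instance is solvable, but $W$ must contain at least three pairs for each of the $2^{d-1}$ edges. So Lemma 9 has no analogue for two guards.

**Corollary 12.** *For every $k\geq 2$ there are solvable instances of $\mathcal R_k$, of size polynomial in $d$, all of whose solutions have at least $2^d$ literals.*

## 5 Intractability for Straight Positive Examples

The algorithm of [3] rests on the fact that, once the guard relation is chosen, straight examples determine a unique most specific hypothesis. Under entailment, a hypothesis may instead be a *root* of an example in the sense of Muggleton [11], that is, a rule that produces the example after several applications. We show that the choice among roots is hard.

### 5.1 Reduction from 3-Colourability

**Theorem 13.** *$\mathcal R_1^*$ is NP-complete. Hardness holds with two positive examples and with all examples of the form $P(b')\leftarrow P(b)$. It remains true for every class of hypotheses between straight guarded rules and guarded clauses.*

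*Proof.* *The instance.* Take a graph with at least one edge, and assign distinct odd primes $p_v$ of polynomial magnitude to its vertices. The positions of $P$ are the triples $(v,s,i)$ with $s\in\{0,1\}$ and $i\in\mathbb Z_{p_v}$. The positions with a given $v$ form a *block*, which $s$ divides into two *halves*. Let $\sigma(v,s,i)=(v,s,i+1)$.

Let $a$ be a tuple of distinct constants. Let $c$ and $c'$ hold $s$ and $1-s$, respectively, at position $(v,s,i)$. The positive examples are
$$E_1:\ P(a\sigma)\leftarrow P(a),\qquad E_2:\ P(c')\leftarrow P(c).$$
For a set $V$ of vertices, let $N(V,j)$ be the clause $P(b')\leftarrow P(b)$ defined as follows. For every $v\in V$, the tuple $b$ holds 1 at $(v,0,0)$ and 2 at $(v,1,j)$. It holds 0 elsewhere. The tuple $b'$ is $b$ with 1 and 2 exchanged. The negative examples are $N(\{v\},j)$ for $3\le j<p_v$, and $N(\{u,v\},j)$ for every edge $uv$ and $j\le2$.

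For a permutation $\pi$, let $H_\pi$ be the rule $P(\bar x\pi)\leftarrow P(\bar x)$ with distinct variables $\bar x$. It entails $P(b')\leftarrow P(b)$ exactly if $b\pi^i=b'$ for some $i$.

Call $\pi$ *good* if it acts on each block as one cycle that alternates between the halves. As $p_v$ is odd, we can then define $\chi_\pi(v)$ by
$$\pi^{p_v}(v,0,0)=(v,1,\chi_\pi(v)).$$
The power $\pi^i$ exchanges $(v,0,0)$ and $(v,1,j)$ exactly if $i\equiv p_v\pmod{2p_v}$ and $j=\chi_\pi(v)$. The exponent $q=\prod_vp_v$ satisfies all these congruences. So $H_\pi\models N(V,j)$ exactly if $\chi_\pi$ equals $j$ throughout $V$. Hence, for good $\pi$, the rule $H_\pi$ entails no negative example if and only if $\chi_\pi$ is a proper colouring with colours $0,1,2$.

*From colourings to solutions.* Given such a colouring $\chi$, let $\iota$ exchange $(v,0,i)$ with $(v,1,i+\chi(v))$ for all $v$ and $i$. It commutes with $\sigma$. The permutation $\pi=\sigma\iota$ is good and has $\chi_\pi=\chi$. Moreover $\pi^{q+1}=\sigma$ and $\pi^q=\iota$, so $H_\pi$ entails $E_1$ and $E_2$. It is thus a straight solution.

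*From solutions to colourings.* Let the guarded clause $H$ be a solution. By Lemma 2, its only relation is $P$.

Suppose first that the guard is negative. Since $\{P(a)\}$ is not a countermodel to $E_1$, some substitution sends all body atoms to $P(a)$. The entries of $a$ are distinct, so the guard has distinct variables $\bar x$ and is the only body atom. The positive literals are then $P(\bar x\pi)$ for $\pi$ in some set $\Pi$ of maps. This set is nonempty, since otherwise $H$ would entail the negative examples.

For each $\pi\in\Pi$, the set $\{P(a\pi^i)\mid i\ge0\}$ is a model of $H$ and so contains $P(a\sigma)$. Thus $\sigma$ is a positive power of $\pi$, and $\pi$ is a permutation. If $\Pi$ had two elements, every tuple without repetitions would have a successor other than $a\sigma$. The repetition-free tuples other than $a\sigma$ would then form a countermodel to $E_1$. Hence $H=H_\pi$ for a permutation $\pi$.

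If the guard is positive, reverse all signs in $H$ and in the examples. The same argument applies with $a\sigma$ and $\sigma^{-1}$ in place of $a$ and $\sigma$. Reversing the signs of $H_\rho$ gives $H_{\rho^{-1}}$ up to renaming, so again $H=H_\pi$ for a permutation $\pi$.

By $E_1$, $\sigma$ is a power of $\pi$. So $\pi$ commutes with $\sigma$ and permutes the cycles of $\sigma$ of each length, which are the two halves of a block. By $E_2$, some power of $\pi$ exchanges the halves of every block, and hence so does $\pi$. Since the powers of $\pi$ include $\sigma$, they act transitively on each block. Thus $\pi$ is good, and $\chi_\pi$ is a proper 3-colouring.

*Membership.* By Lemma 2, a straight solution has polynomial size. Guess it, together with the certificates of Theorem 8 for the negative examples. It remains to check a straight positive example in polynomial time.

As before, we may assume that the guard and the head have the same relation $P$. Reject unless every body relation of the rule occurs in the body of the example. There is then one run, starting from some $P(a)$. Every body atom other than the guard has a relation different from $P$, and this relation has exactly one fact. So a tuple $t$ is blocked exactly if it violates one of polynomially many conditions $t_h=t_{h'}$ or $t_h=c$, where $c$ is a constant.

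Each pair $(\pi^i(h),\pi^i(h'))$ takes all its values for $i<r^2$. Hence $\lambda(a)$ is below $r^2$ or infinite, and we can compute it directly. Lemma 7 then decides whether the run reaches the head of the example. ∎

### 5.2 Several Guards

**Theorem 14.** *For every $k\ge2$, $\mathcal R_k^*$ is PSPACE-complete. Hardness holds with one positive and one negative example, for every class of hypotheses that includes the straight 2-guarded rules.*

*Proof.* Consider a deterministic linear bounded automaton with initial configuration $C_0$ and a unique accepting configuration $C_{\mathrm{acc}}$. Write configurations as words of length $m-2$, with the state attached to the scanned symbol. In the computation string $\#C_0\#C_1\#\cdots$, each symbol after the first $m$ is a function of the symbols $m$, $m-1$ and $m-2$ places earlier. Let $D$ be the table of this function, written as facts of a relation $\Delta$. The rule
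$$R:\quad P(x_2,\dots,x_m,x')\leftarrow P(x_1,\dots,x_m),\ \Delta(x_1,x_2,x_3,x')$$
is straight and 2-guarded. It entails the clause $N:\ P(\#C_{\mathrm{acc}}\#)\leftarrow P(\#C_0\#),D$ exactly if the automaton accepts.

Let $N$ be the negative example. Let the positive example be $R$ with its variables replaced by distinct constants. A hypothesis without constants that entails this example also entails $R$. So if $R\models N$ there is no solution, and otherwise $R$ is one. This proves hardness.

For membership, enumerate the straight $k$-guarded rules over the symbols of the examples. Each has polynomial size and at most one occurrence of its head relation in its body. A derivation can therefore be guessed while storing one derived fact at a time. By Savitch's theorem, entailment is decidable in polynomial space. ∎

### 5.3 Bounded Arity

All our reductions use relations of large arity. The following result, proved in Appendix B, shows that for bounded arity entailment has the same upper bounds as subsumption.

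**Proposition 15.** *Fix $k$ and a bound on the arities. Then $\mathcal R_k$ is in NP. If the positive examples are straight, the problem is in P, whether or not the hypothesis is required to be straight.*

## 6 Conclusion & Outlook

Under subsumption, one guard and any constant number of guards give the same complexity bounds. Entailment separates them. A rule with one guard has least models with short descriptions, and learning it is $\Sigma_2^P$-complete. A rule with two guards can inspect its own body, and learning it is NEXPTIME-complete. Straightness lowers these bounds to NP and PSPACE, and it gives tractability when the arity is also bounded.

We have not settled two variants. If only the positive examples must be straight, our results place the problem between NP and $\Sigma_2^P$ for one guard, and between PSPACE and NEXPTIME for several guards. For disjunctive hypotheses our lower bounds apply, but we have no matching upper bounds.

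## A Full proofs for Section 3

*Proof of Lemma 5.* For every variable $x$ of $R$, take a fresh unary relation $U_x$, called a *marker*. Let $R'$ and $R'_W$ be $R$ and $R_W$ with all atoms $U_x(x)$ added to the body. Let $F=R'_{\{0,1\}^n}$.

Let $\theta_0$ replace variables by constants, identifying $\bar v_{j,0}$ with $\bar v_{j,1}$ for all $j$ and identifying nothing else. For $1\le j\le n$, define $\theta_j$ in the same way, except that it keeps the $j$-th pair of lists apart. These substitutions have three properties.

- Any two distinct variables are separated by some $\theta_j$ with $j\ge1$.
- Variables identified by some $\theta_j$ are identified by $\theta_0$.
- $A_w\theta_0$ does not depend on $w$, and $A_w\theta_j$ depends only on $w_j$.

In particular, the clauses $E_j=F\theta_j$ are computable in polynomial time. By condition 3 of Definition 4, they are not tautologies.

The positive examples are $E_0,\dots,E_n$. The negative examples are $E_0\setminus\{B\theta_0\}$ for each literal $B$ of $R'$. We also include $C^+$ as a positive and $C^-$ as a negative example, after adding to their bodies all facts $U_x(c)$ over their constants. On these two examples $R'_W$ behaves like $R_W$. It therefore suffices to show that the $k$-guarded clauses that solve the other examples are exactly the rules $R'_W$.

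Each $R'_W$ subsumes every $E_j$. It does not entail the negative example without a head. On the body of any other negative example $E_0\setminus\{B\theta_0\}$, the markers allow at most the substitution $\theta_0$, and this substitution fails at $B$. So the rule does not fire there.

Conversely, let the $k$-guarded clause $H$ solve these examples. By Lemma 2, it has at most $kr$ variables, and markers occur in it only negatively.

Every marker $U_x$ occurs in $H$. Otherwise, take a countermodel to the negative example that lacks $U_x$, and add $U_x(x\theta_0)$ to obtain a countermodel to $E_0$. Furthermore, no variable of $H$ carries two different markers $U_x$ and $U_{x'}$. Otherwise $\mathrm{body}(E_j)$ would be a countermodel to $E_j$ for any $\theta_j$ that separates $x$ and $x'$. There are $kr$ markers, so markers and variables correspond bijectively. After renaming, $H$ has the variables of $R$, and its marker atoms are exactly the $U_x(x)$.

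Next, $H\theta_j\subseteq E_j$ for every $j$. Suppose that some literal of $H\theta_j$ is not in $E_j$. Let $I$ be $\mathrm{body}(E_j)$, together with this literal if it is positive. Then $I$ satisfies $H\theta_j$. It satisfies every other ground instance of $H$ because a marker atom is false. So $I$ is a countermodel to $E_j$, which is impossible.

Now let $B$ be a literal of $H$. For each $j$ there is a literal $B_j$ of $F$ with $B\theta_j=B_j\theta_j$, and all the $B_j$ have the same image under $\theta_0$. By condition 3 there are two cases.

- All $B_j$ are the same literal of $R'$. Then $B$ is this literal, because the $\theta_j$ separate variables.
- Each $B_j$ has the form $\neg A_{w^{(j)}}$. Let the $j$-th bit of $w$ be the $j$-th bit of $w^{(j)}$. Then $B\theta_j=\neg A_w\theta_j$ for all $j\geq1$, and so $B=\neg A_w$.

Thus $H\subseteq F$. If $H$ omitted a literal $B$ of $R'$, then by condition 3 it would subsume the negative example $E_0\setminus\{B\theta_0\}$. Hence $H=R'_W$ for some $W$. ∎

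*Proof of Lemma 7.* Test the exponents $i<r$ directly. For larger exponents, consider the cycles of the map $\pi$. The exponents for which $a\pi^i$ agrees with $b$ on a given cycle form either the empty set or a residue class modulo a divisor of the cycle length. We find this set by trying all rotations. The Chinese remainder algorithm for arbitrary moduli then yields the least $i_0\ge r$ that lies in all these sets, or shows that none exists.

For every position $h$ there is a position $h'$ on a cycle with $\pi^r(h')=\pi^r(h)$. For all $i\ge r$, the tuple $a\pi^i$ has equal entries at $h$ and $h'$. So all exponents $i\geq r$ that satisfy the congruences give the same tuple. It remains to test $a\pi^{i_0}=b$, which we do by repeated squaring. ∎

## B Full proofs for Section 5

*Proof of Proposition 15.* A solution has a constant number of variables. It thus has polynomially many atoms, and its least models are computable in polynomial time. This gives membership in NP.

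Now let the positive examples be straight, and let $H$ be a solution with head relation $P$. Call a relation *static* if it differs from $P$ and occurs in the body of every positive example. By Lemma 2, every relation of $H$ other than $P$ is static. A static relation $Q$ has exactly one fact in each of these bodies. The *profile* of the $h$-th place of $Q$ is the list of the $h$-th entries of these facts.

The rule $H$ fires at least once on every positive example. So all static places at which a given variable occurs have the same profile, which we assign to the variable. On each positive example, the static atoms of $H$ say precisely that these variables take the values given by their profiles.

Identify variables with equal profiles. Then add to the body every static atom whose variables have the profiles of their places. This leaves the least models over the positive examples unchanged, and the new rule is entailed by $H$. It is therefore a solution. It is still $k$-guarded. It has at most one atom for each static relation, so it is straight if $H$ was.

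The new rule is determined by $P$, its $P$-literals, and a partial assignment of profiles to a constant number of variables. There are polynomially many such choices, and each can be checked in polynomial time. ∎
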